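# Which measures of the complexity of a network can be estimated under a Gaussian graphical model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportion of edges is one of many numbers that summarize the graph of a Gaussian graphical model. Others are the degree frequencies, the density of triangles and the number of components. We ask which summaries can be estimated from a sample that is too small to recover the graph. For bounded degrees and weak edges, only functions of the edge proportion can.

Consider $n$ observations on $k$ variables whose nonzero partial correlations have modulus at least $\kappa$, with $\log k=o(\sqrt n)$ and $1\ll n\kappa^2\le c\log k$. Take any graph invariant that changes by $O(1/k)$ per edge. Up to $o(1)$, its minimax risk is half the largest difference between its values on two graphs with equally many edges. A function of a Schweder–Spjøtvoll estimator attains this risk. We also show that, for weak edges, every nontrivial invariant has one of two sample size thresholds, $\kappa^{-2}+\kappa^{-1}\log k$ or $\kappa^{-2}\log k$.

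## 1. Introduction

Large networks are usually described by a few global summaries. When the network has to be inferred from data, one may hope that a summary is easier to estimate than the network itself, because errors on individual edges could average out.

Let $\mathbf X\sim N_k(\mathbf 0,\Sigma)$ have precision matrix $\Omega=\Sigma^{-1}=(\omega_{ij})$. Its Gaussian graphical model (GGM) is the graph $G(\Omega)$ with edge set $E=\{\{i,j\}:i\neq j,\ \omega_{ij}\ne0\}$. Suppose that the degrees are bounded and that the partial correlations on edges have modulus at least $\kappa$. Recovering $E$ then takes order $\kappa^{-2}\log k$ observations (Wang et al., 2010; Misra et al., 2020).

Das and Dickhaus (2026) measure the complexity of a GGM by the edge proportion $\pi_1=|E|/N$, where $N=k(k-1)/2$. They apply the estimator of Schweder and Spjøtvoll (1982) to the edge-wise p-values of Liu (2013). Under weak dependence and $\log k=o(\sqrt n)$, they characterize its asymptotic bias. Their approach never decides which pairs are edges. This raises a question: could other measures of complexity be estimated in a similar way, or is the edge proportion special?

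For independent test statistics, it is known that signals can be counted when they are too weak to be located (Meinshausen and Rice, 2006; Cai et al., 2007; Carpentier and Verzelen, 2019). Chevallier et al. (2024) estimate the density of a dependence graph in a binary model. For a GGM of bounded degree, Ren et al. (2015) show that a single entry of $\Omega$ has minimax rate $n^{-1/2}+n^{-1}\log k$.

The closest work on graph summaries is that of Neykov et al. (2019) and Lu et al. (2017). They construct tests and confidence intervals for connectivity, maximum degree, the number of isolated vertices and other monotone invariants. Under structural conditions on the invariant, they prove lower bounds at the signal strength $\sqrt{\log k/n}$. To our knowledge, the invariants that can be estimated below this strength have not been characterized.

In this article we give such a characterization for all invariants that are stable under the change of one edge, and we determine their asymptotic minimax risk. The main step is an indistinguishability theorem. Two arbitrary graphs of bounded degree with equally many edges, each with a small proportion of isolated vertices, can generate almost the same data once their labels are shuffled. A loose analogue is known for random graphs, where the fluctuations of spanning subgraph counts are governed by the number of edges (Janson, 1994; see also Riordan, 2000).

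Section 2 describes the problem and the estimator. Section 3 states the results, Section 4 discusses their scope, and the appendix contains the proofs.

## 2. Description of the problem

We observe $n\ge1$ independent copies of $\mathbf X$. Fix an integer $d\ge2$ and a number $M\ge2$. Limits are taken as $k\to\infty$, possibly along a subsequence. Both $n$ and $\kappa\in(0,1/(200d^2)]$ may depend on $k$. The letter $C$ denotes constants that depend only on $d$ and $M$ unless stated otherwise. We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and TV for total variation distance.

Let $\mathcal G_k$ be the set of graphs on $\{1,\dots,k\}$ with maximum degree at most $d$. The parameter space $\mathcal U$ consists of the precision matrices satisfying

$$
M^{-1}I\preceq\Omega\preceq MI,\qquad G(\Omega)\in\mathcal G_k,\qquad |\omega_{ij}|\ge\kappa\sqrt{\omega_{ii}\omega_{jj}}\ \text{ for }\{i,j\}\in E. \tag{C1}
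$$

A *complexity measure* is a function $f:\bigcup_k\mathcal G_k\to\mathbb R$ that is invariant under relabeling and changes by at most $L/k$ when one edge is deleted, for some constant $L$. It is *additive* if $\Phi(G)=kf(G)$ is additive over disjoint unions.

Additive examples are the average degree $(k-1)\pi_1$ and the proportion of vertices of a given degree. After division by $k$, the number of triangles, the number of components, the independence number and the maximum cut are also additive. The bisection width and the treewidth, divided by $k$, are non-additive examples.

We study the minimax risk

$$
\mathcal R(f)=\inf_{\hat f}\sup_{\Omega\in\mathcal U}\mathbb E\,|\hat f-f(G(\Omega))|
$$

through two combinatorial quantities:

$$
\alpha_k(f)=\frac12\max_{G,G'\in\mathcal G_k}|f(G)-f(G')|,\qquad
\beta_k(f)=\frac12\max_{\substack{G,G'\in\mathcal G_k\\ |E(G)|=|E(G')|}}|f(G)-f(G')|.
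$$

The first is the error of the best guess made without data. The second is the error of the best guess made from the number of edges alone. That guess is $g(|E|)$, where $g(e)$ is the midpoint of the range of $f$ over the graphs in $\mathcal G_k$ with $e$ edges.

Our estimator uses two disjoint subsamples of size $m=\lfloor n/2\rfloor$. Put $\tau=8M\sqrt{\log k/m}$.

**(I)** Let $\hat\Sigma$ be the uncentered sample covariance matrix of the first subsample. Let $w_i$ minimize $\|w\|_1$ subject to $|\hat\Sigma w-e_i|_\infty\le\tau$, where $e_i$ is the $i$-th unit vector. Define

$$
\tilde\omega_{ij}=e_j'w_i+e_i'w_j-w_i'\hat\Sigma w_j,\qquad
\hat\omega_{ij}=\tilde\omega_{ij}\,I\{|\tilde\omega_{ij}|>2\tau\}.
$$

Let $\hat E$ be the off-diagonal support of $\hat\Omega=(\hat\omega_{ij})$. This step combines the estimator of Cai et al. (2011), the correction of Janková and van de Geer (2015), and thresholding as in Ren et al. (2015).

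**(II)** Multiply the $m\times k$ data matrix of the second subsample by $\hat\Omega$, and call the resulting columns $Y_1,\dots,Y_k$. They play the role of the regression residuals of Liu (2013). Put

$$
r_{ij}=\frac{Y_i'Y_j}{\|Y_i\|_2\|Y_j\|_2},\qquad T_{ij}=\frac{\sqrt{m-1}\,r_{ij}}{\sqrt{1-r_{ij}^2}}.
$$

**(III)** Set $p_{ij}=0$ on $\hat E$. For all other pairs, let $p_{ij}$ be the two-sided p-value of $T_{ij}$ under Student's $t_{m-1}$ distribution.

**(IV)** With $\lambda=\Pr(|t_{m-1}|\ge\sqrt m\,\kappa/12)$, compute the Schweder–Spjøtvoll estimator

$$
\hat\pi_1=1-\frac1{N(1-\lambda)}\sum_{i<j}I\{p_{ij}>\lambda\}.
$$

**(V)** Let $\hat e$ be a point of $\{0,\dots,\lfloor kd/2\rfloor\}$ nearest to $N\hat\pi_1$, and report $g(\hat e)$. If any step is undefined, take $\hat e=0$.

## 3. Theoretical results

We first give the minimax risk of an arbitrary complexity measure. We then state the indistinguishability result behind it and classify the required sample sizes. All proofs are in the appendix.

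**Theorem 3.1.** *There are constants $c_1,C_1>0$, depending only on $d$ and $M$, such that every complexity measure $f$ has the following properties.*

*(a) If*

$$
n\kappa^2\le c_1\log k\qquad\text{and}\qquad n\kappa^4\to0, \tag{C2}
$$

*then $\mathcal R(f)\ge\beta_k(f)-o(1)$.*

*(b) If $n\kappa^2\to\infty$ and $n\kappa\ge C_1\log k$, then the maximal risk of $g(\hat e)$ over $\mathcal U$ is at most $\beta_k(f)+o(1)$.*

*(c) Suppose that $\beta_k(f)\to0$ and $\liminf\alpha_k(f)>0$. If $\mathcal R(f)\to0$, then $n\kappa^2\to\infty$, and $n\kappa\ge c_1\log k$ for all large $k$.*

If $\log k=o(\sqrt n)$, the second condition in each of (a) and (b) follows from the first. In that case,

$$
\mathcal R(f)=\beta_k(f)+o(1)\qquad\text{whenever }1\ll n\kappa^2\le c_1\log k. \tag{1}
$$

**Example (Triangles).** Let $f$ be the number of triangles divided by $k$, so that $0\le f\le d(d-1)/6$. Disjoint cliques of size $d+1$ attain the upper value. A $d$-regular bipartite graph has the same number of edges and attains the lower value. Hence $\alpha_k$ and $\beta_k$ both tend to $d(d-1)/12$. In the range (1), no estimator improves asymptotically on a constant guess.

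**Example (Isolated vertices).** Among graphs of average degree $x$, the proportion of isolated vertices ranges from $(1-x)_+$ to $1-x/d$, up to $o(1)$. The gap is largest at $x=1$. In the range (1), the minimax risk therefore tends to $(d-1)/(2d)$.

For a covariance matrix $\Sigma$, let $\bar P_\Sigma$ be the law of the $n\times k$ data matrix after a uniformly random permutation of its columns.

**Theorem 3.2.** *Assume (C2) and fix $\eta>0$. Let $G_0,G_1\in\mathcal G_k$ have the same number of edges and at least $\eta k$ isolated vertices each. Then there are $\Omega_0,\Omega_1\in\mathcal U$ with graphs $G_0,G_1$ such that*

$$
\mathrm{TV}\big(\bar P_{\Omega_0^{-1}},\bar P_{\Omega_1^{-1}}\big)\to0,
$$

*uniformly in $G_0$ and $G_1$.*

The two graphs need have no other similarity. Apart from the isolated vertices, one may be a lattice and the other an expander. For additive measures, the assumption $n\kappa^4\to0$ is not needed to rule out consistency.

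**Theorem 3.3.** *Let $f$ be additive and not of the form $a+b|E|/k$. If $n\kappa^2\le c_1\log k$, then $\liminf\mathcal R(f)>0$.*

In the next statement, the condition $n\gtrsim x$ means that $n\ge c_1x$ for large $k$ is necessary and $n\ge C_1x$ is sufficient. The two limits assumed there always exist along a subsequence.

**Corollary 3.4.** *Let $\alpha_k(f)\to\alpha$ and $\beta_k(f)\to\beta$. Suppose that $\kappa^2\log k\to0$ or that $f$ is additive. Then exactly one of the following holds.*

1. *$\alpha=0$, and $f$ can be estimated consistently without data.*
2. *$\alpha>0=\beta$, and $\mathcal R(f)\to0$ if and only if $n\kappa^2\to\infty$ and $n\gtrsim\kappa^{-1}\log k$.*
3. *$\beta>0$, and $\mathcal R(f)\to0$ if and only if $n\gtrsim\kappa^{-2}\log k$.*

**Remarks**

(1) The term $\kappa^{-1}\log k$ comes from the difference between marginal and partial correlation. A three-variable Markov chain with correlations $\sqrt\kappa,\sqrt\kappa,\kappa$ has two edges. Three independent pairs with these correlations have three edges. The proof shows that many shuffled copies of the one cannot be told from many shuffled copies of the other when $n\kappa\le c_1\log k$.

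(2) The scale $n\kappa^4$ in Theorem 3.2 is sharp. With $h=\lfloor k/5\rfloor$, compare $2h$ disjoint edges with $h$ disjoint two-edge paths. For all matrices in $\mathcal U$ with these graphs, exactly $2h$ and $3h$ marginal correlations are nonzero, respectively, and each has modulus at least $\kappa^2$. Lemma 5.5, applied to the raw data, separates the two cases when $n\kappa^4\to\infty$.

(3) Since $\pi_1=O(1/k)$, the exact calibration in step (III) matters. For the empty graph and zero regression estimates, Liu's statistic is $\sqrt n$ times a Pearson correlation. Its density at zero is

$$
\frac{\Gamma((n-1)/2)}{\sqrt{\pi n}\,\Gamma((n-2)/2)}=\frac{1-5/(4n)+O(n^{-2})}{\sqrt{2\pi}}.
$$

As $\lambda\uparrow1$, normal p-values thus give the estimated average degree a bias of about $5k/(4n)$.

## 4. Concluding Remarks

For weak edges and bounded degrees, the measure chosen by Das and Dickhaus (2026) is essentially the only one that is cheaper to estimate than the graph. A complexity measure that is not asymptotically a function of the edge proportion needs as many observations as exact recovery, up to a constant factor.

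The results are asymptotic and concern the worst case. The estimator uses $d$, $M$ and $\kappa$, and we have not optimized the constants or studied finite-sample performance. We do not treat growing degrees. We also leave open whether Corollary 3.4 holds for non-additive measures when $\kappa^2\log k$ does not tend to zero, and whether Theorem 3.2 holds without isolated vertices.

## 5. Appendix

We begin with three standard facts and two lemmas, which are used for all the lower bounds.

First, let $\Sigma_0^{-1},\Sigma_1^{-1}\in\mathcal U$ have graphs $G_0,G_1$. Both $f$ and $\mathcal U$ are invariant under relabeling, so Le Cam's two-point argument gives

$$
\mathcal R(f)\ge\tfrac12|f(G_0)-f(G_1)|\,\{1-\mathrm{TV}(\bar P_{\Sigma_0},\bar P_{\Sigma_1})\}. \tag{2}
$$

Second, let $P_0,P_1$ be the laws of $n$ centered Gaussian observations with covariances $\Sigma_0,\Sigma_1$, where $\|\Sigma_i-I\|\le1/4$. The matrix $A=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ has norm at most $2/3$, and Gaussian integration gives

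$$
\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\det(I-A^2)^{-n/2}\le\exp\big(2n\|\Sigma_1-\Sigma_0\|_F^2\big). \tag{3}
$$

Third, let $\phi$ be the standard Gaussian measure on $\mathbb R^n$. Let $\ell_s(x,y)$ be the density, relative to $\phi\otimes\phi$, of $n$ independent standard normal pairs with correlation $s$. In $L^2(\phi\otimes\phi)$ we have $\langle\ell_s,\ell_t\rangle=(1-st)^{-n}$. The mixed derivative of this expression is $n(1+nst)(1-st)^{-n-2}$. Integrating it over a square gives

$$
\|\ell_s-\ell_t\|_2\le C\sqrt n\,|s-t|\qquad\text{if }ns^2,\,nt^2\le1/2. \tag{4}
$$

Call a $k\times k$ correlation matrix *weak* if $\|\Sigma-I\|\le1/4$ and $n\sum_{b\ne a}\sigma_{ab}^2\le(\log k)/100$ for every $a$. The first lemma shows that, after shuffling, a local change in a weak matrix is seen mainly through the list of its entries.

**Lemma 5.1.** *Fix $\eta>0$. Let $\Sigma,\Sigma^*$ be weak, and let $B_1\subseteq B\subseteq\{1,\dots,k\}$ with $2\le|B|\le k^{1/100}$. Suppose that*

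- *$\Sigma-\Sigma^*$ vanishes outside $B_1\times B_1$;*
- *$\sigma_{ab}=0$ for $a\in B_1$ and $b\notin B$;*
- *at least $\eta k$ variables outside $B$ are uncorrelated with all other variables.*

*Then, for $k$ large in terms of $\eta$,*

$$
\mathrm{TV}(\bar P_\Sigma,\bar P_{\Sigma^*})\le\frac{\|\Psi\|_2}{\eta k}+k^{-4/3},
\qquad \Psi=\sum_{a<b}\big(\ell_{\sigma_{ab}}-\ell_{\sigma^*_{ab}}\big).
$$

**Proof.** Let $\mathcal V$ consist of $B$ and the variables in the third assumption. Put $v=|B|$ and $k_0=|\mathcal V|\ge\eta k$. A uniform permutation of $\mathcal V$, followed by an independent uniform permutation of all columns, is uniform. The second permutation cannot increase total variation, so it suffices to permute $\mathcal V$ only.

Let $W$ denote the columns outside $\mathcal V$. Its law $P_W$ is the same in both models. Take $\nu=P_W\otimes\phi^{\otimes k_0}$ as reference measure. For a tuple $J$ of distinct elements of $B$, let $\Lambda_J$ and $\Lambda_J^*$ be the conditional densities of the columns $X_J$ given $W$, relative to $\phi^{\otimes|J|}$. Let $h_u$ be the average of $\Lambda_J-\Lambda_J^*$ over all such $u$-tuples.

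The function $h_v$ is symmetric in its $v$ columns, and integrating out $v-u$ of them gives $h_u$. The difference between the $\nu$-densities of the two permuted models is

$$
F=\binom{k_0}{v}^{-1}\sum_{T\subseteq\mathcal V,\ |T|=v}h_v(W,X_T).
$$

Under $\nu$ and given $W$, this is a U-statistic in independent variables. Expanding its square as in Hoeffding (1948) gives

$$
\int F^2d\nu=\sum_{u=0}^v q_u\int h_u^2\,d\nu .
$$

Here $q_u$ is the probability that two independent uniform $v$-subsets of $\mathcal V$ share exactly $u$ elements. Hence $q_u\le\binom vu^2/\binom{k_0}u\le(v^2/k_0)^u$.

For $|J|\le1$, the pair $(W,X_J)$ has the same law in both models, because both matrices have unit diagonal. Thus $h_0=h_1=0$. For $J=(a,b)$, the two laws agree unless $a,b\in B_1$, and in that case $X_J$ is independent of $W$. Therefore $h_2=\Psi/\binom v2$, and the term $u=2$ is at most

$$
\|\Psi\|_2^2\Big/\binom{k_0}2\le\frac{4\|\Psi\|_2^2}{(\eta k)^2}.
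$$

For $u\ge3$, apply (3) to the covariance matrices of $(W,X_J)$ under $\nu$ and under either model. Their squared Frobenius distance is at most $2u\log k/(100n)$, so $\int h_u^2d\nu\le4k^{u/25}$. For large $k$, these terms sum to at most

$$
4\sum_{u\ge3}\big(\eta^{-1}k^{-0.94}\big)^u\le k^{-8/3}.
$$

The claim follows because the total variation distance is at most $\frac12\|F\|_{L^2(\nu)}$. $\square$

The term $\ell_s$ of an edge can have norm as large as a power of $k$, so the edge terms in $\Psi$ must cancel exactly. We therefore use the covariance selection model of Dempster (1972) with the same marginal correlation on every edge. A power series makes its local dependence on the graph explicit.

Put $D=2d$ and $\rho=2\kappa\le1/(25D^2)$. Let $H$ be a graph of maximum degree at most $D$. Let $\mathcal P$ be the map that keeps the diagonal and edge entries of a matrix and sets the other entries to zero. Take $K_1=S_1$ to be the adjacency matrix of $H$. For $t\ge2$, define

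$$
Q_t=\sum_{u=1}^{t-1}K_uS_{t-u},\qquad K_t=-\mathcal PQ_t,\qquad S_t=Q_t-\mathcal PQ_t .
$$

Finally, put

$$
\Omega_H=I-\sum_{t\ge1}\rho^tK_t,\qquad
\Sigma_H=I+\sum_{t\ge1}\rho^tS_t,\qquad
\Sigma_H^{[r]}=I+\sum_{t=1}^r\rho^tS_t\quad(r\ge1).
$$

**Lemma 5.2.**

*(i) The matrices $K_t,S_t$ are symmetric, with absolute row sums at most $4^{t-1}D^t$, and $\Omega_H=\Sigma_H^{-1}$. The graph of $\Omega_H$ is $H$, and $\Omega_H\in\mathcal U$ if $H\in\mathcal G_k$.*

*(ii) Both $\Sigma_H$ and $\Sigma_H^{[r]}$ have diagonal entries $1$, edge entries $\rho$, and other entries of modulus at most $5D^2\rho^2$. They are weak if $n\kappa^2\le(\log k)/(1600d)$.*

*(iii) Let $H,H^*$ be spanning subgraphs of a graph $U$ of maximum degree at most $D$, and measure distances in $U$. The $(a,b)$ entries of $K_t$ and $S_t$ vanish if $\operatorname{dist}(a,b)>t$. If $H$ and $H^*$ differ only in edges within a vertex set $O$, these entries are the same for both graphs whenever $\operatorname{dist}(a,O)+\operatorname{dist}(b,O)\ge t$.*

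**Proof.** The maximum absolute row sum is submultiplicative, and it does not increase when entries are set to zero. By induction it is at most $b_tD^t$ for $K_t$ and $S_t$, where $b_1=1$ and $b_t=\sum_{u<t}b_ub_{t-u}$. These are the Catalan numbers, so $b_t\le4^{t-1}$ and the series converge absolutely.

The identities $S_1=K_1$ and $S_t-K_t=Q_t$ give $\Omega_H\Sigma_H=I$. They also show that $Q_t$ is the sum of all products $K_{t_1}\cdots K_{t_j}$ with $j\ge2$ and $t_1+\dots+t_j=t$. Symmetry follows by induction.

In each series, the terms with $t\ge2$ have total absolute row sum at most $5D^2\rho^2\le\rho/5$. Hence all three matrices are within $2D\rho\le1/4$ of $I$. The matrix $\Omega_H$ vanishes on non-edges, its edge entries have modulus at least $4\rho/5$, and its diagonal entries are at most $1+\rho/5$. This proves (i).

For $t\ge2$, the matrix $S_t$ vanishes on the diagonal and on edges. The squared off-diagonal entries in any row of $\Sigma_H$ or $\Sigma_H^{[r]}$ therefore sum to at most $2D\rho^2=16d\kappa^2$. This proves (ii).

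Both claims in (iii) hold for $t=1$, and the first follows by induction from the triangle inequality. For the second, suppose that $\operatorname{dist}(a,O)+\operatorname{dist}(b,O)\ge t$, and consider a term $(K_u)_{ac}(S_{t-u})_{cb}$. It vanishes for both graphs unless $\operatorname{dist}(a,c)\le u$ and $\operatorname{dist}(c,b)\le t-u$. In that case,

$$
\operatorname{dist}(a,O)+\operatorname{dist}(c,O)\ge u,\qquad
\operatorname{dist}(c,O)+\operatorname{dist}(b,O)\ge t-u,
$$

so both factors agree by induction. Since $a$ and $b$ are not both in $O$, the map $\mathcal P$ also treats this entry in the same way for both graphs. $\square$

**Proof of Theorem 3.2.** Take $c_1\le1/(1600d)$ and $\Omega_i=\Omega_{G_i}$. Relabeling $G_1$ does not change $\bar P_{\Sigma_{G_1}}$, so we may assume that the two graphs share at least $\eta k$ isolated vertices. Put $U=G_0\cup G_1$ and $r=\lfloor\log k/(400\log D)\rfloor$.

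Condition (C2) implies $\rho\to0$. Since $r$ is of order $\log k$,

$$
n\big\|\Sigma_{G_i}-\Sigma_{G_i}^{[r]}\big\|_F^2\le nk(4D\rho)^{2r+2}\le Ck(\log k)(4D\rho)^{2r}\to0 .
$$

By (3), it suffices to compare the truncated matrices.

Transform $G_0$ into $G_1$ in at most $dk/2$ steps, each replacing one edge of $G_0\setminus G_1$ by one edge of $G_1\setminus G_0$. Consider a step from $H$ to $H^*$ that replaces $e$ by $e^*$. Let $O$ be the set of endpoints of these two edges. At most $8D^t$ vertices lie within distance $t$ of $O$.

Let $B_1$ and $B$ be the sets of vertices within distance $r$ and $2r$ of $O$, respectively. Then $|B|\le8k^{1/200}\le k^{1/100}$ for large $k$, and $B$ contains no common isolated vertex. By Lemma 5.2(ii) and (iii), the matrices $\Sigma=\Sigma_H^{[r]}$ and $\Sigma^*=\Sigma_{H^*}^{[r]}$ satisfy the assumptions of Lemma 5.1.

In $\Psi$, the common edges of $H$ and $H^*$ contribute zero. The pairs $e$ and $e^*$ together contribute $\ell_{\sigma_{e^*}}-\ell_{\sigma^*_e}$, because their terms $\ell_\rho$ cancel. All remaining correlations have modulus at most $5D^2\rho^2=o(n^{-1/2})$, so (4) applies.

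By Lemma 5.2(iii), the matrices $S_t$ for $H$ and $H^*$ differ in at most $8D^t$ rows. Summing over the common non-edges gives

$$
\sum|\sigma_{ab}-\sigma^*_{ab}|\le\sum_{t\ge2}8D^t\cdot2\cdot4^{t-1}D^t\rho^t\le C\rho^2,
$$

since $4D^2\rho\le4/25$. Hence $\|\Psi\|_2\le C\sqrt n\,\rho^2$. Adding the bounds of Lemma 5.1 over all steps yields

$$
\mathrm{TV}\Big(\bar P_{\Sigma^{[r]}_{G_0}},\bar P_{\Sigma^{[r]}_{G_1}}\Big)\le C\eta^{-1}\sqrt n\,\kappa^2+dk^{-1/3}\to0. \qquad\square
$$

The next four lemmas are needed for the proof of Theorem 3.1.

**Lemma 5.3.** *For large $k$, every integer $0\le e\le kd/2$ is the number of edges of a graph in $\mathcal G_k$, and $|g(e)-g(e')|\le3L|e-e'|/k$ for any two such integers.*

**Proof.** Let $G\in\mathcal G_k$ have $e<\lfloor kd/2\rfloor$ edges. Either two vertices $a\ne b$ have degree below $d$, or one vertex $a=b$ has degree at most $d-2$.

If some edge $xy$ avoids $a$, $b$ and their neighbors, replace it by $ax$ and $by$. Otherwise $G$ has at most $d(2d+2)$ edges, and we can join two isolated vertices. In both cases, at most three changes give a graph in $\mathcal G_k$ with $e+1$ edges. Conversely, one deletion leads from $e+1$ edges to $e$. Thus the maximum and the minimum of $f$ each change by at most $3L/k$ between consecutive edge counts. $\square$

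The following inequality is a form of the spectral gap of the Gaussian Gibbs sampler (Amit, 1996). We include a proof for the matrix case.

**Lemma 5.4.** *Let $Y$ have independent Gaussian rows with common covariance $\Gamma$, whose condition number is at most $\gamma$. Let $Y_{-j}$ denote $Y$ without its $j$-th column. Every square-integrable function $F$ of $Y$ satisfies*

$$
\operatorname{Var}F\le\gamma\sum_j\mathbb E\operatorname{Var}(F\mid Y_{-j}).
$$

*The same inequality holds conditionally on any one column.*

**Proof.** After centering, write $Y=Z\Gamma^{1/2}$ with $Z$ standard Gaussian. Let $u_j$ be the unit vector in the direction of $\Gamma^{-1/2}e_j$, and let $P_j$ project each row onto $u_j$. Conditioning on $Y_{-j}$ is the same as conditioning on $(I-P_j)Z$. Moreover,

$$
\sum_ju_ju_j'\succeq\lambda_{\min}(\Gamma)\,\Gamma^{-1}\succeq\gamma^{-1}I .
$$

Identify the $q$-th Wiener chaos with symmetric $q$-tensors. On this space the conditional expectation acts as $(I-P_j)^{\otimes q}$ (Janson, 1997, Chapter 4). For $q\ge1$,

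$$
\sum_j\big\{I-(I-P_j)^{\otimes q}\big\}\succeq\sum_jP_j\otimes I^{\otimes(q-1)}\succeq\gamma^{-1}I .
$$

Summing the corresponding quadratic forms over $q$ proves the inequality. After conditioning on a column, the precision matrix is a principal submatrix of $\Gamma^{-1}$, so its condition number is still at most $\gamma$. $\square$

**Lemma 5.5.** *Let $Y$ be a centered $m\times k$ matrix as in Lemma 5.4, with correlations $R_{ij}$. Let $0<\kappa'\le1$, and let $I_0,I_1$ be disjoint sets of pairs such that*

- *$|R_{ij}|\ge\kappa'$ on $I_1$, and each vertex lies in at most $d$ pairs of $I_1$;*
- *$\sum_{i:\{i,j\}\in I_0}R_{ij}^2\le10^{-4}\kappa'^2$ for each $j$.*

*Suppose that $z=\sqrt m\,\kappa'/6\ge1$, and put $\lambda=\Pr(|t_{m-1}|\ge z)$. With $T_{ij}$ as in step (II),*

$$
\mathbb E\Bigg(\sum_{I_0\cup I_1}\frac{I\{|T_{ij}|\ge z\}-\lambda}{1-\lambda}-|I_1|\Bigg)^2\le Ck^2e^{-z^2/10},
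$$

*where $C$ depends only on $d$ and $\gamma$.*

**Proof.** Let $\xi_{ij}$ be the summand on $I_0$, the summand minus one on $I_1$, and zero elsewhere. We must bound $\mathbb EF^2$, where $F=\sum_{i<j}\xi_{ij}$.

Given $Y_j$, the statistic $T_{ij}$ has the law of $(Z+\mu)/V$. Here $Z\sim N(0,1)$ and $(m-1)V^2\sim\chi^2_{m-1}$ are independent, and

$$
\mu^2=\frac{R_{ij}^2}{1-R_{ij}^2}\,\zeta_j,\qquad \zeta_j=\frac{\|Y_j\|_2^2}{\Gamma_{jj}}\sim\chi_m^2 .
$$

Since $z^2\le m/36$, we have $\lambda\le\mathbb Ee^{-z^2V^2/2}\le e^{-z^2/4}$. In particular, $1-\lambda\ge1/5$.

On $I_1$, the event $|T_{ij}|<z$ requires $V>2$, or $\zeta_j<m/4$, or $|Z|>z$. By standard Gaussian and chi-square tail bounds, each has probability at most $e^{-z^2/2}$. Thus $\mathbb E\xi_{ij}^2\le Ce^{-z^2/2}$.

On $I_0$, a change of measure and the Cauchy–Schwarz inequality give, for fixed $\mu$,

$$
\begin{aligned}
\big|\Pr(|Z+\mu|\ge zV)-\lambda\big|
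&=\Big|\mathbb E\Big[I\{|Z|\ge zV\}\big(e^{-\mu^2/2}\cosh(\mu Z)-1\big)\Big]\Big|\\
&\le\sqrt{\lambda\,\{\cosh(\mu^2)-1\}}\le\sqrt\lambda\,\mu^2e^{\mu^2/2}.
\end{aligned}
$$

Here $\mu^2\le2R_{ij}^2\zeta_j$ and $2mR_{ij}^2\le0.0072z^2$. The $L^4$ norms of $\zeta_j$ and $\exp(R_{ij}^2\zeta_j)$ are at most $Cm$ and $\exp(2mR_{ij}^2)$, respectively. By Hölder's inequality,

$$
\big\|\mathbb E(\xi_{ij}\mid Y_j)\big\|_2\le CmR_{ij}^2e^{-z^2/9}.
$$

Consequently, $\mathbb E\xi_{ij}^2\le C\{\lambda+\Pr(|T_{ij}|\ge z)\}\le Ce^{-z^2/10}$.

Put $F_j=\sum_{i\ne j}\xi_{ij}$. Summing the preceding bounds over $i$ gives

$$
a_j:=\big\|\mathbb E(F_j\mid Y_j)\big\|_2\le Cz^2e^{-z^2/9}+Cde^{-z^2/4}\le Ce^{-z^2/10}.
$$

In particular, $|\mathbb EF|\le Cke^{-z^2/10}$. The difference $F-F_j$ does not involve $Y_j$, and $F_j-\xi_{ij}$ does not involve $Y_i$. Apply Lemma 5.4 first to $F$, and then to each $F_j$ given $Y_j$:

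$$
\operatorname{Var}F\le\gamma\sum_j\mathbb EF_j^2
\le\gamma\sum_j\Big(a_j^2+\gamma\sum_{i\ne j}\mathbb E\xi_{ij}^2\Big)\le Ck^2e^{-z^2/10}. \qquad\square
$$

**Lemma 5.6.** *Put $s=d+1$ and suppose that $64sM\tau\le1$. For each $\Omega\in\mathcal U$ there is an event $\mathcal A$, determined by the first subsample, with $\Pr(\mathcal A)\ge1-1/k$. On $\mathcal A$, the matrix $\Delta=\hat\Omega-\Omega$ vanishes wherever $\Omega$ does, and $|\Delta|_\infty\le4\tau$.*

**Proof.** Let $\mathcal A$ be the event that all entries of $\hat\Sigma-\Sigma$, $\hat\Sigma\Omega-I$ and $\Omega\hat\Sigma\Omega-\Omega$ have modulus at most $\tau$. Each entry is a centered average of products $UV$ of jointly Gaussian variables with variances at most $M$. Write $4UV=(U+V)^2-(U-V)^2$, and use $\Pr(|\chi^2_m/m-1|>x)\le2e^{-mx^2/8}$ with $x=\tau/M<1$. A union bound gives $\Pr(\mathcal A^c)\le12k^{-6}\le1/k$.

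On $\mathcal A$, the column $\omega_i$ of $\Omega$ is feasible in step (I), and it has at most $s$ nonzero entries. Hence $\delta_i=w_i-\omega_i$ satisfies $\|\delta_i\|_1\le2\sqrt s\,\|\delta_i\|_2$ and $|\hat\Sigma\delta_i|_\infty\le2\tau$. It follows that

$$
\frac{\|\delta_i\|_1^2}{4sM}\le\delta_i'\Sigma\delta_i\le2\tau\|\delta_i\|_1+\tau\|\delta_i\|_1^2,
$$

so $\|\delta_i\|_1\le16sM\tau\le1/4$. Now

$$
\tilde\omega_{ij}-\omega_{ij}=(\omega_{ij}-\omega_i'\hat\Sigma\omega_j)+\delta_i'(e_j-\hat\Sigma\omega_j)+\delta_j'(e_i-\hat\Sigma\omega_i)-\delta_i'\hat\Sigma\delta_j
$$

has modulus at most $2\tau$. Thresholding at $2\tau$ gives both claims. $\square$

**Proof of Theorem 3.1.**

*(a)* Take two graphs attaining $\beta_k(f)$ and fix $\eta\in(0,1)$. In both, delete all edges meeting the first $\lceil\eta k\rceil$ vertices. Then delete edges from the larger graph until the counts agree. Each graph loses at most $d\lceil\eta k\rceil$ edges. Theorem 3.2 and (2) give $\mathcal R(f)\ge\beta_k(f)-Ld\eta-o(1)$. Now let $\eta\downarrow0$.

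*(b)* For large $C_1$, Lemma 5.6 applies. Condition on a first subsample in $\mathcal A$. Then $\hat E\subseteq E$ and $\|\Delta\|\le4s\tau\le1/(16M)$. The rows of $Y$ have covariance

$$
\Gamma=\hat\Omega\Sigma\hat\Omega=\Omega+2\Delta+\Delta\Sigma\Delta .
$$

Since $\|\Gamma-\Omega\|\le1/(4M)$, the eigenvalues of $\Gamma$ lie in $[1/(2M),2M]$, and $\Gamma_{ii}\le5\omega_{ii}/4$. For a pair outside $\hat E$ we have $\Delta_{ij}=-\omega_{ij}$, so

$$
\Gamma_{ij}=-\omega_{ij}+(\Delta\Sigma\Delta)_{ij},\qquad
\|\Delta\Sigma\Delta\|\le\frac{C\log k}{n}\le\frac{C\kappa}{C_1}.
$$

Let $I_0$ be the set of non-edges and $I_1=E\setminus\hat E$. On $I_1$ we have $|R_{ij}|\ge4\kappa/5-2M\|\Delta\Sigma\Delta\|$. Each row sum of $R_{ij}^2$ over $I_0$ is at most $4M^2\|\Delta\Sigma\Delta\|^2$. Thus Lemma 5.5 applies with $\kappa'=\kappa/2$ when $C_1$ is large.

Each pair in $\hat E$ contributes exactly one to $N\hat\pi_1$. Therefore

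$$
\mathbb E\big[(N\hat\pi_1-|E|)^2I_{\mathcal A}\big]\le Ck^2e^{-m\kappa^2/1440}=o(k^2).
$$

The error $|\hat e-|E||$ is at most $2|N\hat\pi_1-|E||$ on $\mathcal A$, and it is always at most $kd/2$. Its expectation is thus $o(k)$, uniformly over $\mathcal U$. The claim follows from Lemma 5.3, which gives

$$
|g(\hat e)-f(G(\Omega))|\le\beta_k(f)+3L\,|\hat e-|E||/k .
$$

*(c)* Suppose that, along a subsequence, either $n\kappa^2\le A$ for a constant $A$, or $n\kappa\le c_1\log k$. We show that $\mathcal R(f)$ stays away from zero along it.

Let $\alpha_k(f)\ge\alpha>0$. Since $\beta_k(f)\to0$, the oscillation of $g$ is at least $2\alpha-o(1)$. By Lemma 5.3, there is a fixed $\eta>0$ such that $g$ oscillates by at least $\alpha$ on the integers in $[\eta k,(1-3\eta)kd/2]$.

Fix $0<\delta\le\eta/6$. Any two integers in this interval can be joined by at most $d/\delta$ steps of length at most $\delta k$. Hence the interval contains integers $e$ and $e+h$ with

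$$
1\le h\le\delta k,\qquad |g(e+h)-g(e)|\ge\alpha\delta/d .
$$

We construct two block-diagonal models with $e$ and $e+h$ edges. Both contain the same block $\Sigma_H$, where $H$ has $\lfloor(1-2\eta)k\rfloor$ vertices and maximum degree at most $d$. Lemma 5.3 provides $H$ with the edge counts required below. The other nontrivial blocks use at most $6h$ variables, so at least $\eta k$ variables remain isolated. For small $c_1$ and large $k$, all the matrices used are weak and have inverses in $\mathcal U$.

If $n\kappa^2\le A$, let $H$ have $e$ edges, and add $h$ independent pairs with correlation $\kappa$, one at a time. Apply Lemma 5.1 with $B_1=B$ equal to the added pair. Since $\|\ell_\kappa-1\|_2\le e^A$, the total variation distance is at most $\delta e^A/\eta+o(1)$. This is below $1/2$ for small $\delta$.

If $n\kappa\le c_1\log k$, let $H$ have $e-2h$ edges, and add $h$ blocks of size six.

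- In the first model, each block has $\sigma_{12}=\sigma_{23}=\sqrt\kappa$, $\sigma_{13}=\kappa$, and no other correlations. Its graph has two edges, with partial correlations $\sqrt{\kappa/(1+\kappa)}\ge\kappa$.
- In the second model, each block has $\sigma_{12}=\sigma_{34}=\sqrt\kappa$, $\sigma_{56}=\kappa$, and no other correlations. Its graph has three edges.

Exchange the blocks one at a time. Each exchange has $\Psi=0$, so the total variation distance is at most $hk^{-4/3}\to0$.

In both cases, (2) gives $\mathcal R(f)\ge\alpha\delta/(4d)-o(1)$. $\square$

**Proof of Theorem 3.3.** Subtract from $\Phi$ a linear combination of the numbers of vertices and edges, chosen so that the result $\Phi_0$ vanishes on a single vertex and on a single edge. By assumption, $\Phi_0(H)\ne0$ for some fixed graph $H$ of maximum degree at most $d$. Let $x_1,\dots,x_p$ be the non-edge correlations of $\Sigma_H$. We reproduce them with four-cycles.

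For $|x|\le5D^2\rho^2$, put $a=(\rho^2+x_+)^{1/2}$ and $b=(\rho^2+x_-)^{1/2}$, where $x_\pm$ are the positive and negative parts of $x$. Let $X_2,X_4,Z,Z^*$ be independent standard normal variables, and set

$$
X_1=aX_2+bX_4+\sqrt{1-a^2-b^2}\,Z,\qquad
X_3=aX_2-bX_4+\sqrt{1-a^2-b^2}\,Z^* .
$$

Let $\Theta(x)$ be the correlation matrix of $(X_1,\dots,X_4)$. Its inverse has $\omega_{13}=0$, and $\omega_{24}=0$ because the contributions $ab$ and $-ab$ cancel. The other four partial correlations have modulus at least $\rho/2=\kappa$. Thus the graph is a four-cycle for every $x$. The edge correlations are $a,b,a,-b$, and the non-edge correlations are $x$ and $0$.

For a correlation matrix $R$, let $\Pi(R)$ consist of one independent pair for each edge of $G(R^{-1})$, with the same marginal correlation as that edge. Define

$$
R_0=\Sigma_H\oplus\bigoplus_{i=1}^p\big[\Theta(0)\oplus\Pi(\Theta(x_i))\big],\qquad
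R_1=\Pi(\Sigma_H)\oplus\bigoplus_{i=1}^p\big[\Theta(x_i)\oplus\Pi(\Theta(0))\big].
$$

Pad both with isolated variables to a common size $v$, which depends only on $H$. The two matrices have the same off-diagonal entries, counted with multiplicity. Their graphs have equally many edges, and each contains $p$ added four-cycles. Their values of $\Phi$ therefore differ by $\Phi_0(H)$.

Compare $h=\lfloor k/(2v)\rfloor$ copies of $R_0$ with $h$ copies of $R_1$, leaving the other variables isolated. In each row, the off-diagonal entries have absolute sum at most $1/4$ and sum of squares at most $Cd^2\kappa^2$, with $C$ absolute. For $c_1$ small in terms of $d$, the matrices are therefore weak, and their inverses lie in $\mathcal U$.

Exchange one copy at a time and apply Lemma 5.1 with $\eta=1/2$. Since $\Psi=0$ at each step, the total variation distance is at most $hk^{-4/3}\to0$. By (2), $\liminf\mathcal R(f)\ge|\Phi_0(H)|/(4v)$. $\square$

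**Proof of Corollary 3.4.** Case 1 follows from $\mathcal R(f)\le\alpha_k(f)$. Case 2 is Theorem 3.1(b) and (c).

For sufficiency in case 3, suppose that $n\kappa^2\ge C_1\log k$ with $C_1$ large. Every edge then has $|\omega_{ij}|\ge\kappa/M>4\tau$, so $\hat E=E$ on $\mathcal A$ by Lemma 5.6. Evaluate $f$ on the estimated graph, or on the empty graph if the estimate is not in $\mathcal G_k$. This estimator has risk at most $Ld/k$.

For necessity, suppose that $n\kappa^2\le c_1\log k$ along a subsequence. If $\kappa^2\log k\to0$, then (C2) holds along it and Theorem 3.1(a) applies. If $f$ is additive, then $\beta>0$ excludes the form $a+b|E|/k$ and Theorem 3.3 applies. In either case, $\mathcal R(f)$ does not tend to zero. $\square$
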